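\documentclass[11pt]{article}
\usepackage{mathtools,amssymb,amsthm,parskip,geometry,times,hyperref}
\newcommand{\xhdr}[1]{\paragraph*{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{The Fairness Conditions for Risk Scores\\ that Survive Further Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A risk score is usually combined with other evidence before anyone acts on it, and a fairness guarantee for the score may be lost in the process. We determine which guarantees for calibrated scores are not lost. We require that parity be preserved when equally treated groups are pooled, and when all groups take the same further test. Among all continuous measures of accuracy, exactly one family with finitely many parameters qualifies. For two classes its extreme members are the balance conditions of Kleinberg, Mullainathan and Raghavan, with the score replaced by a power of its odds. Under a stronger form of the second requirement, we classify every criterion that can be checked with finitely many continuous statistics, for any number of classes. We then find all conflicts among these conditions. Each comes from one cancellation pattern, and when the pattern is absent the conditions can be met together, without perfect prediction, at arbitrary base rates.
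\end{abstract}

\section{Introduction}

Kleinberg, Mullainathan and Raghavan \cite{kmr} studied three things one might ask of a risk score applied to two groups: (A) calibration within each group; (B) the same average score for the negative class in both groups; and (C) the same average score for the positive class. They proved that the three hold together only under perfect prediction or equal base rates. They closed by asking how this trade-off fits into broader families of fairness conditions.

Behind that question lies a more basic one. Conditions (B) and (C) are attempts to say that a calibrated score serves two groups equally well. There are many other attempts, such as equal error rates at a threshold, equal squared error, and equal area under the ROC curve. These are usually compared one list at a time. To speak about all of them at once, we need to say what we expect of such a condition, and then find every condition that meets the expectation.

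\xhdr{Scores as inputs}
Our starting point is an observation made in \cite{kmr}: a score is typically one input to a larger decision. A judge also hears the case, a doctor orders another test, and an advertising platform adds signals of its own. Suppose the extra evidence works identically in both groups and is used correctly. One would hope that groups served equally well beforehand are still served equally well afterwards.

Calibration is preserved in this situation, but balance is not. Give everyone in group 1 the calibrated score $1/2$. In group 2, give three quarters of the people the score $1/4$ and the rest $3/4$. The positive class has average score $1/2$ in both groups. Now let everyone take a test that reports their class correctly with probability $3/4$, and update the scores by Bayes' rule. The two averages become $5/8$ and $3/5$. We will see in Section \ref{sec:original} that, when base rates differ, some test always has this effect unless some people are predicted with certainty.

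\xhdr{The present work: Deriving the conditions}
We add one more expectation, that pooling two equally treated groups should give a group that is treated the same way. These two expectations turn out to determine the possible conditions. We do not assume that a condition compares averages, or that it refers to errors, or even that it is differentiable. Nevertheless the conditions that emerge are close relatives of (B) and (C), and a version of the trade-off of \cite{kmr} is the only conflict among them.

\subsection{Formulating the Requirements}

Each person belongs to one of the classes $0,\dots,k$. The main case is $k=1$, with class $1$ the positive class; we then identify a probability vector with its coordinate for class $1$.

\xhdr{Profiles}
As in \cite{kmr}, a risk assignment sends people to finitely many bins on the basis of their features, possibly at random, and labels each bin with a score. A score is a probability vector $s=(s_0,\dots,s_k)$. We assume calibration within groups throughout: among a group's members with score $s$, a fraction $s_y$ belong to class $y$.

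The \emph{profile} $\nu$ of a group lists the scores its members receive, each weighted by the number of people receiving it. Weights may be any positive reals. Unless we say otherwise, all scores have positive coordinates, so that nobody is predicted with certainty. We write $\E$ for the average over the group. The vector of \emph{base rates} is $\pi=\E[s]$. Pooling two groups gives the profile $\nu+\nu'$.

\xhdr{Tests and screenings}
A \emph{test} has finitely many results. A person of class $y$ obtains result $j$ with probability $a_{jy}>0$, whatever their group and score. The test is \emph{informative} if some $a_{jy}$ depends on $y$. Applying a test $T$ and updating every score by Bayes' rule turns $\nu$ into a profile $\nu T$. A \emph{screening} does the same, and then keeps only the people whose result lies in a specified non-empty set.

\xhdr{Requirements on a measure of accuracy}
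A \emph{measure} is a real function $m$ of the profile that is unchanged when all weights are multiplied by a constant. Two groups have \emph{parity} if their values of $m$ agree. We consider four requirements.
\begin{itemize}
\item[(M1)] \emph{Continuity.} If the score distributions of $\nu_n$ converge weakly to that of $\nu$, then $m(\nu_n)\to m(\nu)$.
\item[(M2)] \emph{Information helps.} We have $m(\nu T)>m(\nu)$ for every informative test $T$.
\item[(M3)] \emph{Pooling.} If $m(\nu)=m(\nu')$, then $m(\nu+\nu')=m(\nu)$.
\item[(M4)] \emph{Common evidence.} If $m(\nu)=m(\nu')$, then $m(\nu T)=m(\nu'T)$ for every test $T$.
\end{itemize}
The first two say that $m$ measures accuracy and is insensitive to rounding and to a vanishing fraction of people. The third ensures, for example, that parity among all combinations of race and gender implies parity between genders. The fourth says that evidence which treats the groups alike cannot create a disparity.

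\subsection{Determining What Survives: Two Characterization Theorems}

For a positive vector $v$ and a real vector $z$, write $v^z=\prod_y v_y^{z_y}$.

\begin{theorem}\label{thm:measure}
A measure satisfies (M1)--(M4) if and only if it is a continuous, strictly decreasing function of
\[
\ell_{\alpha,\lambda}(\nu)=\frac{\E[s^\alpha]}{\lambda\cdot\pi}
\]
for some probability vectors $\alpha$ and $\lambda$, where $\alpha$ has positive coordinates.
\end{theorem}

For two classes, let $o=s/(1-s)$ denote the odds. The endpoints $\lambda=0$ and $\lambda=1$ give the following conditions, for $0<\alpha<1$.
\begin{itemize}
\item[(B$_\alpha$)] The average of $o^{\alpha}$ over the negative class is the same in both groups.
\item[(C$_\alpha$)] The average of $o^{-(1-\alpha)}$ over the positive class is the same in both groups.
\end{itemize}
These are (B) and (C) on a different scale. The other values of $\lambda$ give weighted harmonic means of these two averages, and $\alpha=\lambda=1/2$ gives the exponential loss used in boosting \cite{ss}.

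None of the four requirements can be dropped. For two classes, the mean log-odds of the positive class fails only (M1). The base rate fails only (M2). The measure $-\E[s^\alpha]/\pi^\alpha$, with $s$ and $\pi$ read as vectors, fails only (M3). The negative of the squared error fails only (M4).

Having the full list lets us find all the conflicts within it.

\begin{theorem}\label{thm:conflict}
Fix finitely many measures $\ell_{\alpha^i,\lambda^i}$ and positive base rates $\pi^t$ for finitely many groups $t$. Profiles with these base rates and parity in all the measures exist if and only if, whenever $\alpha^i=\alpha^j$, the ratio $(\lambda^i\cdot\pi^t)/(\lambda^j\cdot\pi^t)$ is independent of $t$.

In that case there is an $\eps>0$ with the following property. Suppose an instance has these base rates, its features reveal group membership, and they permit a classifier with error rate at most $\eps$ on each class of each group. Then the instance has a calibrated risk assignment with parity in all the measures.
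\end{theorem}

For two classes, then, a list forces equal base rates exactly when it uses one exponent with two different normalizations, as (B$_\alpha$) and (C$_\alpha$) do. If scores $0$ and $1$ are allowed, the only further possibility is that the shared numerator vanishes, which is perfect prediction. This is the conclusion of \cite{kmr}. On the other hand, calibration, (B$_\beta$) and (C$_\alpha$) are compatible at all base rates once $\alpha\ne\beta$.

The passage between these cases is governed by a sharp inequality. Put the two class averages on the log-odds scale:
\[
u^-=\frac1\beta\log\E[o^\beta\mid\text{negative}],\qquad
u^+=-\frac1{1-\alpha}\log\E[o^{-(1-\alpha)}\mid\text{positive}].
\]

\begin{theorem}\label{thm:approx}
Let $k=1$ and $\alpha,\beta\in(0,1)$. Let $\theta_t$ be the log-odds of the base rate in group $t$. If $u^-$ and $u^+$ each differ between the groups by at most $\eps$, then
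\[
|\theta_1-\theta_2|\le\eps+|\alpha-\beta|\,(u^+-u^-),
\]
where $u^\pm$ may be taken from either group. For $\eps=0$, $\alpha\neq\beta$ and any prescribed $u^-<u^+$, every gap smaller than this bound occurs.
\end{theorem}

\xhdr{Criteria that use several numbers}
Theorem \ref{thm:measure} rests on a second classification, which involves no notion of better or worse. A \emph{criterion} is any equivalence relation $\sim$ on profiles with $\nu\sim c\nu$ for all $c>0$. We call it \emph{stable} if
\begin{itemize}
\item[(S1)] $\nu\sim\nu'$ implies $\nu\sim\nu+\nu'$; and
\item[(S2)] for every screening $T$, we have $\nu\sim\nu'$ if and only if $\nu T\sim\nu'T$.
\end{itemize}
Thus a common screening neither creates nor conceals a disparity. The criterion is \emph{audited by $d$ numbers} if there is a map $m$ from profiles to $\R^d$ such that $\nu\sim\nu'$ exactly when $m(\nu)=m(\nu')$, and $m$ is continuous in the following weak sense. For each $n$, it is a continuous function of the scores and weights of $n$ bins, where weights are non-negative and not all zero.

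Let $Z=\{z\in\R^{k+1}:\sum_y z_y=1\}$. The \emph{transform} of a profile with weights $w_b$ and scores $s_b$ is the function
\[
F_\nu(z)=\sum_b w_b\,s_b^{\,z}\qquad(z\in Z).
\]
Its value at the unit vector $\omega_y$, which we call a \emph{corner}, is the number of people in class $y$.

Consider finitely many homogeneous linear equations in the values and derivatives of a function at finitely many points of $Z$. If their real analytic solutions on $Z$ include the constants and are closed under multiplication, we call the solution set a \emph{jet algebra}. Its \emph{codimension} is the number of independent equations.

\begin{theorem}\label{thm:general}
A criterion is stable and audited by $d$ numbers if and only if there is a jet algebra $\cC$ of codimension at most $d$ such that
\[
\nu\sim\nu'\iff \log F_\nu-\log F_{\nu'}\in\cC .
\]
\end{theorem}

For two classes, $Z$ is a line with corners $0$ and $1$. The equation $f(\alpha)=f(1)$ gives (C$_\alpha$). The equations $f'(1)=f''(1)=0$ ask that the log-odds of the positive class have the same mean and variance in both groups. Equal variance alone is not stable, since $f''(1)=0$ is not preserved by products.

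\begin{theorem}\label{thm:chain}
(a) Every stable criterion has an associated partition of the classes such that $\pi$ and $\pi'$ are the base rates of some pair of equivalent profiles if and only if $\pi_y/\pi'_y$ is constant on each block.

(b) Suppose the criterion is the conjunction of finitely many stable criteria, each audited by finitely many numbers. Then classes $y$ and $y'$ share a block if and only if there are points $\omega_y=z^0,z^1,\dots,z^n=\omega_{y'}$ such that, for each $j$, one of these criteria by itself implies parity of $F_\nu(z^j)/F_\nu(z^{j-1})$.
\end{theorem}

So for two classes, a stable criterion either forces equal base rates or permits every pair of them. For a list as in (b), it forces them only when the odds of the base rate is a telescoping product of quantities that the list equalizes.

\subsection{Further Related Work}

Chouldechova \cite{ch} proved a counterpart of the theorem of \cite{kmr} for binary decisions. Kim, Chen and Talwalkar \cite{fact} give a method for detecting conflicts in a given list of conditions on confusion matrices. Elzayn and Goldin \cite{eg} express the trade-off of \cite{kmr} as an accounting identity. Smola and Smola \cite{smola} give approximate forms of it, and show that a finite checklist of averages cannot certify that two distributions agree. These works take the conditions as given.

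Two ways around the trade-off are known to keep calibration. Pleiss et al.\ \cite{pleiss} equalize a single weighted error cost. Lazar Reich and Vijaykumar \cite{rv} equalize both error rates of a decision-maker who applies a known threshold to the score. Theorem \ref{thm:original} shows that parity in a class average or an error rate, however obtained, cannot be guaranteed once the decision-maker has evidence of her own. That fairness can be lost downstream was shown by Dwork and Ilvento \cite{di} for composed systems, and by Gillis, McLaughlin and Spiess \cite{gms} for human decision-makers. Our contribution is to characterize the conditions that are not lost.

The function $F_\nu$ is the classical Hellinger transform, whose behavior under mixtures and independent products is well known \cite{torg}. The closest mathematical precedents characterize numerical functionals with a prescribed behavior on independent products. They lead to cumulants \cite{mattner}, to Kullback--Leibler costs \cite{pst}, and to R\'enyi divergences and their multivariate versions \cite{mpst,ffht,bi}. In particular, at a single fixed base rate the quantity in Theorem \ref{thm:measure} is the one familiar from these works. Nagumo's characterization of exponential means \cite{nagumo} is an older result in the same spirit. Our theorems assume only that ties are preserved, they determine how different base rates must be compared, and Theorem \ref{thm:general} covers vector-valued audits with no monotonicity. The device of passing to ratios of experiments appears in the work of Fritz \cite{fritz}. The description of subalgebras of finite codimension by values and derivations goes back to Gorin \cite{gorin}; we prove what we need of it.

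\section{The Characterization Theorems}

We prove Theorem \ref{thm:general} first, and then deduce Theorem \ref{thm:measure}.

\xhdr{Informal overview}
Pooling adds transforms and evidence multiplies them. A stable criterion therefore depends only on the ratio of the two groups' transforms, and the ratios it accepts are closed under sums and products. The directions in which one can perturb a profile without detection then form an algebra. The Borsuk--Ulam theorem shows that this algebra has codimension at most $d$, which reduces the problem to finite dimensions. Continuity then forces the remaining data to be Taylor coefficients at real points.

\xhdr{Definitions and notation}
Use $(z_1,\dots,z_k)$ as coordinates on $Z$, and let $e_x(z)=\exp(\sum_{y\ge1}x_yz_y)$ for $x\in\R^k$. Then $s^z=s_0e_x(z)$ with $x_y=\log(s_y/s_0)$. Distinct exponentials are linearly independent. So we may identify profiles with the set $\cP$ of non-zero finite sums $\sum_i w_ie_{x_i}$ having $w_i\ge0$.

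A bin containing $v_y$ people of each class $y$ contributes $v^z$ to the transform. A test replaces this bin by bins with counts $(v_ya_{jy})_y$, so it multiplies the transform by
\[
T(z)=\sum_j a_j^{\,z}.
\]
We identify the test with this function. The tests are exactly the $T\in\cP$ that equal $1$ at every corner, and $T$ is informative exactly when $T\neq1$. For a screening the sum runs over the retained results, so every member of $\cP$ is a positive multiple of a screening. Thus (S2) says that
\begin{equation}\label{eq:cancel}
F\sim G\iff FT\sim GT\qquad\text{for all }F,G,T\in\cP .
\end{equation}

Given a finite set $X\subset Z$ and an order $N$, the \emph{jet} of a function is the list of its derivatives of orders $0,\dots,N$ at the points of $X$.

\begin{lemma}\label{lem:interp}
For any $X$ and $N$, every jet is the jet of $\log(F/G)$ for some $F,G\in\cP$.
\end{lemma}
\begin{proof}
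A linear functional on jets sends $e_x$ to $\sum_{\alpha\in X}p_\alpha(x)e_x(\alpha)$, for polynomials $p_\alpha$ that determine the functional. This vanishes for all $x$ only if every $p_\alpha$ is zero. So the jets of members of $\cP$ form a convex cone that spans the space of jets, and hence has an interior point. Taking logarithms is a homeomorphism from the jets with positive values onto all jets. The jets of the functions $\log F-\log G$ therefore include an open set. They also form an additive group, so they fill the space.
\end{proof}

\begin{lemma}\label{lem:compose}
If $f$ lies in a jet algebra $\cC$ and $\varphi$ is analytic on an open interval containing the range of $f$, then $\varphi\circ f\in\cC$.
\end{lemma}
\begin{proof}
By Hermite interpolation there is a polynomial $p$ such that $p\circ f$ and $\varphi\circ f$ have the same jet at the points defining $\cC$. Since $\cC$ is an algebra, $p\circ f\in\cC$.
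\end{proof}

One direction of Theorem \ref{thm:general} follows at once. Let $\cC$ be defined by the equations $\Lambda_if=0$. The associated criterion is audited by the numbers $\Lambda_i(\log F)$, and it satisfies \eqref{eq:cancel}. It satisfies (S1) by Lemma \ref{lem:compose} with $\varphi(t)=\log(1+e^t)$.

\subsection{Stable Criteria}

Now let $\sim$ be stable and audited by a map $m$ into $\R^d$.

\xhdr{The accepted ratios}
Let $H=\{F/G:F\sim G\}$, a set of functions on $Z$. Whether $F\sim G$ depends only on $F/G$. Indeed, if $F\sim G$ and $F/G=F'/G'$, then $F'G=FG'\sim GG'$, and so $F'\sim G'$ by \eqref{eq:cancel}.

The set $H$ contains the positive constants. It is a multiplicative group, since $F\sim G$ and $F'\sim G'$ give $FF'\sim GF'\sim GG'$. It is also closed under addition: put two of its members over a common denominator and apply (S1).

\xhdr{The undetected directions}
Let $\cB$ consist of the functions
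\begin{equation}\label{eq:avg}
f=\frac{\sum_i c_iw_ie_{x_i}}{\sum_i w_ie_{x_i}},\qquad c_i\in\R,\quad w_i\ge0,\quad \sum_i w_i>0 .
\end{equation}
This is an algebra. The sum or product of two such expressions has weights $w_iw'_j$, exponents $x_i+x'_j$, and values $c_i+c'_j$ or $c_ic'_j$. Let $\cB_+$ consist of the members that can be written with all $c_i>0$. It is closed under addition, and it is a multiplicative group, since the inverse of \eqref{eq:avg} has weights $c_iw_i$ and values $1/c_i$. Define
\[
L=\{f\in\cB:\ C+f\in H\text{ and }C-f\in H\text{ for some constant }C>0\}.
\]
If one constant works for $f$, then so does every larger one.

\begin{lemma}\label{lem:L}
$L$ is a subalgebra of $\cB$ containing the constants, and $\dim\cB/L\le d$. Moreover, $1/f\in L$ for every $f\in L\cap\cB_+$.
\end{lemma}
\begin{proof}
The properties of $H$ show that $L$ is a vector space containing the constants. It is closed under products because
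\[
(C+f)(C\pm g)+(C-f)(C\mp g)=2(C^2\pm fg).
\]

Take any $f_1,\dots,f_{d+1}\in\cB$, and write them in the form \eqref{eq:avg} with a common denominator $G$. For $t$ on a small sphere around the origin of $\R^{d+1}$, the function $G(1+\sum_it_if_i)$ lies in $\cP$, and its value under $m$ depends continuously on $t$. The Borsuk--Ulam theorem says that a continuous map from this sphere to $\R^d$ agrees at some pair of antipodal points. Hence $G(1+f)\sim G(1-f)$ for some $f=\sum_it_if_i$ with $t\ne0$. By (S1) both sides are equivalent to $2G$. So $1\pm f\in H$ and $f\in L$. Thus any $d+1$ members of $\cB$ are linearly dependent modulo $L$.

Finally, let $f\in L\cap\cB_+$. By what we just proved, $\sum_{j=1}^nc_jf^{-j}\in L$ for some $n$ and some coefficients with $c_n\ne0$. Multiplying by $f^{n-1}$ shows that $1/f\in L$.
\end{proof}

Although $L$ was defined by small perturbations, it determines the whole criterion.

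\begin{lemma}\label{lem:member}
$F\sim G$ if and only if $g=F/(F+G)$ lies in $L$.
\end{lemma}
\begin{proof}
Note that $g\in\cB$. If $F\sim G$, then $g$ and $1-g$ lie in $H$ by (S1). Hence so does $1+g$, and $g\in L$.

Conversely, let $g\in L$ and put $F_t=tF+(1-t)G$. For $0<t<1$, the function $g_t=F_t/(F+G)=tg+(1-t)(1-g)$ lies in $L\cap\cB_+$. By Lemma \ref{lem:L}, $(2g-1)/g_t\in L$. Therefore
\[
F_{t+\eta}/F_t=1+\eta\,(2g-1)/g_t
\]
lies in $H$ whenever $|\eta|$ is small. So $m(F_t)$ is locally constant on $(0,1)$. It is continuous on $[0,1]$, and hence $m(F)=m(G)$.
\end{proof}

\xhdr{Passing to finite dimensions}
If $L=\cB$ then all profiles are equivalent, and we can take $\cC$ to consist of all analytic functions. So assume $L\ne\cB$, and let
\[
I=\{f\in\cB: f\cB\subseteq L\}.
\]
This is an ideal of $\cB$ contained in $L$. It is the kernel of the action of $L$ on $\cB/L$ by multiplication, so it has finite codimension. Let $q:\cB\to Q=\cB/I$ be the quotient map. We need to know that $q$ is continuous.

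Write $f_n\to f$ if these functions have expressions \eqref{eq:avg}, with a fixed number of terms, in which the parameters $(c_i,w_i,x_i)$ of $f_n$ converge to those of $f$. This convergence respects sums and products.

\begin{lemma}\label{lem:cont}
If $f_n\to f$, then $q(f_n)\to q(f)$.
\end{lemma}
\begin{proof}
We first show that $L$ is closed under such limits. Take $C$ larger than the supremum of all the $|c_i|$ involved. By Lemma \ref{lem:member}, a function \eqref{eq:avg} lies in $L$ exactly when
\[
\sum_i(C+c_i)w_ie_{x_i}\ \sim\ \sum_i(C-c_i)w_ie_{x_i}.
\]
This relation passes to the limit because $m$ is continuous. It follows that $I$ is closed as well.

Fix a norm on $Q$ and a linear right inverse $\iota$ of $q$. Suppose that $\|q(f_n-f)\|$ stays bounded away from zero along a subsequence, and put $h_n=(f_n-f)/\|q(f_n-f)\|$. Along a further subsequence the scalars $1/\|q(f_n-f)\|$ converge, so that $h_n\to0$, and $q(h_n)$ converges to a unit vector $u$. The functions $\iota q(h_n)-h_n$ lie in $I$ and converge to $\iota(u)$. Hence $\iota(u)\in I$ and $u=0$, a contradiction.
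\end{proof}

\xhdr{Identifying the quotient}
Let $\chi:\cB\to\mathbb{C}$ be a unital algebra homomorphism that factors through $Q$. We claim that $\chi$ is real. The set $\chi(\cB_+)$ is a group of non-zero complex numbers that contains the positive reals and is closed under addition. If it contained anything else, then by rescaling and taking a power it would contain some $\gamma$ of modulus one with negative real part. It would then contain the negative number $\gamma+1/\gamma$, and hence zero. So $\chi$ is real on $\cB_+$, which spans $\cB$. Consequently the finite-dimensional commutative algebra $Q$ is a product of local algebras, in each of which every element is a real number plus a nilpotent.

Now let $\sigma_x=e_x/(1+e_x)\in\cB$, and note that $\sigma_{-x}=1-\sigma_x$. We claim that $q(\sigma_x)$ is invertible. Otherwise $\chi(\sigma_x)=0$ for some $\chi$ as above. The function
\[
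\frac{1+te_{-x}}{1+2te_{-x}}=\frac{\sigma_x+t\sigma_{-x}}{\sigma_x+2t\sigma_{-x}}
\]
would then have $\chi$-value $1/2$ for every $t>0$. But it converges to $1$ as $t\to0$, contradicting Lemma \ref{lem:cont}.

We may therefore define $E(x)=q(\sigma_x)/q(\sigma_{-x})$. This is continuous in $x$ by Lemma \ref{lem:cont}. The identity $\sigma_{x+x'}\sigma_{-x}\sigma_{-x'}=\sigma_{-x-x'}\sigma_x\sigma_{x'}$ gives $E(x+x')=E(x)E(x')$. A continuous homomorphism from $\R^k$ into the units of a finite-dimensional algebra is an exponential, so $E(x)=\exp(\sum_yx_y\xi_y)$ for some $\xi=(\xi_1,\dots,\xi_k)\in Q^k$.

In each local factor of $Q$, the tuple $\xi$ is a point of $\R^k$ plus a tuple of nilpotents. For an analytic function $f$ on $Z$, define $f(\xi)\in Q$ by Taylor expansion at these points. The map $f\mapsto f(\xi)$ is an algebra homomorphism, and it depends only on a jet of $f$. It sends $e_x$ to $E(x)$, and hence $\sigma_x$ to $q(\sigma_x)$.

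In fact it agrees with $q$ on all of $\cB$. Given \eqref{eq:avg}, multiply the numerator and denominator by $\prod_i\sigma_{-x_i}$. Both become polynomials in the $\sigma_{x_i}$, on which the two homomorphisms agree. The new denominator is positive on $Z$, so its image is invertible. Thus $q(f)=f(\xi)$.

Let $\cC$ be the set of analytic $f$ with $f(\xi)\in q(L)$. This is a jet algebra of codimension $\dim\cB/L\le d$, and $\cC\cap\cB=L$ because $I\subseteq L$. By Lemma \ref{lem:member}, $F\sim G$ if and only if $F/(F+G)\in\cC$. By Lemma \ref{lem:compose}, this holds if and only if $\log(F/G)\in\cC$. Theorem \ref{thm:general} is proved.

\subsection{Measures of Accuracy}

We turn to Theorem \ref{thm:measure}. In terms of transforms, $\ell_{\alpha,\lambda}(F)=F(\alpha)/\sum_y\lambda_yF(\omega_y)$. This is weakly continuous, and as a ratio of linear functions of $F$ it satisfies (M3). A test multiplies it by $T(\alpha)$, which by H\"older's inequality is less than $1$ when $T$ is informative. So the measures named in the theorem satisfy (M1)--(M4).

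Conversely, let $m$ satisfy (M1)--(M4). Every $F\in\cP$ factors as $F=b_FT_F$, where $b_F(z)=\prod_yF(\omega_y)^{z_y}$ is a single bin and $T_F$ is a test. We have $T_{FG}=T_FT_G$. Write $m_\pi(T)$ for the value of $m$ on the profile $\pi^zT(z)$. For a test $T$ and $t\in[0,1]$, we call the test $(1-t)+tT$ a \emph{dilution} of $T$. We first determine $m_\pi$ for a fixed $\pi$, and then compare different base rates.

\xhdr{Reduction to a stable criterion}
Suppose $m_\pi(U)<m_\pi(V)$. By (M2), $m_\pi(UV)\ge m_\pi(V)$. So by (M1) some dilution $W$ of $V$ has $m_\pi(UW)=m_\pi(V)$, and $W$ must be informative. For any test $T$, (M2) and (M4) now give
\[
m_\pi(UT)<m_\pi(UWT)=m_\pi(VT).
\]
Thus at a fixed base rate, tests preserve strict inequalities as well as ties.

Declare $F\sim G$ if $F$ and $G$ have the same base rates and $m_\pi(T_F)=m_\pi(T_G)$. We have just verified \eqref{eq:cancel} for this criterion. Condition (S1) follows from (M3), since $T_{F+G}$ is a convex combination of $T_F$ and $T_G$ when the base rates agree. The criterion is audited by $k+1$ numbers, so Theorem \ref{thm:general} provides a jet algebra $\cC$ of codimension at most $k+1$.

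By Lemma \ref{lem:interp}, $\cC$ is contained in $\cC_0=\{f:f(\omega_0)=\dots=f(\omega_k)\}$, which has codimension $k$. By (M2) the containment is strict. Hence $\cC$ is cut out of $\cC_0$ by a single equation $\Lambda f=0$. Writing $A(T)=\Lambda(\log T)$, we have
\begin{equation}\label{eq:A}
m_\pi(T)=m_\pi(T')\iff A(T)=A(T').
\end{equation}

\begin{lemma}\label{lem:types}
We may take $\Lambda f$ to have one of the following forms:
\begin{itemize}
\item[(i)] $f(\alpha)-f(\beta)$, for distinct points that are not both corners;
\item[(ii)] a directional derivative $\partial_vf(\alpha)$, with $v\neq0$ and $\alpha$ not a corner;
\item[(iii)] $\sum_y\partial_{v_y}f(\omega_y)$, with some $v_y\ne0$.
\end{itemize}
\end{lemma}
\begin{proof}
Pass to jets of high order at the corners and at the points defining $\cC$. Let $B'\subset B$ be the images of $\cC\subset\cC_0$. The algebra $B$ is a product of local algebras with residue field $\R$: one for each point other than the corners, and one for all the corners together.

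The kernel $J$ of the action of $B'$ on the line $B/B'$ is an ideal of $B$ of codimension two, and $B'/J$ consists of the scalars. The quotient $B/J$ is either $\R\times\R$ or $\R[t]/(t^2)$. In the first case $B'$ is the set where two evaluations agree, which is (i). In the second case the quotient map factors through one local factor, and $B'$ is the set where the coefficient of $t$ vanishes. This coefficient kills the constants and the square of the maximal ideal, which gives (ii) or (iii).
\end{proof}

\xhdr{Eliminating all but one form}
We use two properties of $A$. First, $A$ has the same strict sign on all informative tests. Indeed, it does not vanish on them, by (M2) and \eqref{eq:A}, and they form a convex set.

Second, let $G_n=1+g_n$, where each $g_n$ is a positive multiple of a single exponential and $g_n\to0$ at every corner. We claim that
\begin{equation}\label{eq:small}
\Lambda(\log G_n)\to0 .
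\end{equation}
The affine functions $\log b_{G_n}$ tend to zero, so it suffices to show that $A(T_{G_n})\to0$. The profiles $\pi^zT_{G_n}$ converge weakly to the single bin $\pi^z$. If $|A(T_{G_n})|\ge a>0$ along a subsequence, dilute these tests until $|A|=a$. The resulting profiles still converge to $\pi^z$. But by \eqref{eq:A} they all have the same value of $m$, and this value exceeds $m_\pi(1)$. This contradicts (M1), and proves \eqref{eq:small}.

Suppose $\Lambda$ has form (iii), with $v_y\neq0$. Choose an affine function $\varphi$ that vanishes at $\omega_y$, is negative at the other corners, and has $\partial_{v_y}\varphi\ne0$. With $g_n=e^{n\varphi}/n$ we get $\Lambda(\log G_n)\to\partial_{v_y}\varphi$, contrary to \eqref{eq:small}.

Suppose $\Lambda$ has form (i) or (ii) and involves a point outside the simplex spanned by the corners. Then the convex hull of the corners and the points of $\Lambda$ has a vertex outside the simplex. Choose an affine $\varphi$ that vanishes at this vertex and is negative at the rest of these points, with $\partial_v\varphi\neq0$ in case (ii). With $g_n=e^{n\varphi}$, the quantity $|\Lambda(\log G_n)|$ tends to $\log2$ or to infinity, again contrary to \eqref{eq:small}.

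So the points of $\Lambda$ lie in the simplex. Consider the two-result test that flags members of class $y$ with probability $1/2$ and everyone else with probability $\eta<1/2$:
\[
T_{y,\eta}(z)=2^{-z_y}\bigl(\eta^{1-z_y}+(1-\eta)^{1-z_y}\bigr).
\]
If no point of $\Lambda$ is a corner, then $A(T_{y,\eta})\to-\Lambda(z_y)\log2$ as $\eta\to0$. The numbers $\Lambda(z_y)$ sum to $\Lambda(1)=0$ and are not all zero. So $A$ would take both signs, which is impossible.

What remains is form (i) with exactly one corner, that is, $A(T)=\pm\log T(\alpha)$ for a point $\alpha$ of the simplex. Every $\alpha_y$ is positive, since otherwise $T_{y,\eta}(\alpha)=1$.

By taking powers and dilutions, we see that $T(\alpha)$ takes every value in $(0,1]$. Together with \eqref{eq:A} and (M2), this shows that $m_\pi(T)$ is a strictly decreasing function of $T(\alpha)$. The function is continuous, as we see by applying (M1) along dilutions.

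\xhdr{The exponent does not depend on the base rates}
Fix $\pi$ and an informative test $W$. Then $m_\pi(1)<m_\pi(W)<m_\pi(W^2)$. For every $\pi'$ near $\pi$ we therefore have $m_{\pi'}(1)<m_\pi(W)<m_{\pi'}(W^2)$, and so
\begin{equation}\label{eq:link}
m_{\pi'}(W')=m_\pi(W)\quad\text{for some dilution $W'$ of $W^2$.}
\end{equation}
By (M4), $m_{\pi'}(W'T)=m_\pi(WT)$ for all tests $T$. So if $\alpha$ and $\alpha'$ are the exponents for $\pi$ and $\pi'$, then two tests that agree at $\alpha$ also agree at $\alpha'$.

If $\alpha\ne\alpha'$, Lemma \ref{lem:interp} gives $F$ and $G$ that agree at the corners and at $\alpha$ but not at $\alpha'$. Then $T_F$ and $T_G$ give a contradiction. Hence the exponent is locally constant in $\pi$, and therefore constant.

\xhdr{Comparing different base rates}
We now know that $m$ depends only on the pair $(\pi,h)$, where $h=\E[s^\alpha]$ ranges over $(0,\pi^\alpha]$. It is continuous and strictly decreasing in $h$. Let $\Omega$ be the open region $0<h<\pi^\alpha$, which is convex because $\pi^\alpha$ is concave in $\pi$.

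Consider the level set of $m$ through a point $(\pi,h)\in\Omega$. It is convex by (M3). It has at most one point above each vector of base rates. By \eqref{eq:link} it has a point above every $\pi'$ near $\pi$. So it lies in the graph of a unique affine function $\zeta_{\pi,h}$, and it coincides with that graph near $\pi$.

A test multiplies $h$ by an arbitrary factor $t\in(0,1]$ and fixes $\pi$. So (M4) gives $\zeta_{\pi,th}=t\,\zeta_{\pi,h}$. Up to a positive factor, then, $\zeta_{\pi,h}$ depends only on $\pi$. Moving along a level set shows that, up to a positive factor, it is locally constant in $\pi$. Hence all these functions are positive multiples of a single affine function. That function is positive on the open simplex, so we may write it as $\lambda\cdot\pi$ for a probability vector $\lambda$.

It follows that $m$ is locally constant, and hence constant, on each convex set $\{h=c\,\lambda\cdot\pi\}\cap\Omega$. In other words, $m=\psi(\ell_{\alpha,\lambda})$ on $\Omega$ for some function $\psi$. Above each $\pi$, the value of $\ell_{\alpha,\lambda}$ sweeps out an interval with left end $0$, on which $\psi$ is continuous and strictly decreasing. These intervals are nested, so the same holds on their union. The formula extends to $h=\pi^\alpha$ by continuity in $h$. Theorem \ref{thm:measure} is proved.

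\section{Which Conditions Conflict}

\begin{proof}[Proof of Theorem \ref{thm:conflict}]
If $\alpha^i=\alpha^j$, then the ratio in the theorem is a quotient of two of the measures. So the condition is necessary.

Suppose the condition holds. It is then enough to obtain parity for one measure with each exponent, so assume that the $\alpha^i$ are distinct. By Lemma \ref{lem:interp}, for each group $t$ there are $U_t,V_t\in\cP$ that agree at the corners and satisfy
\[
\frac{U_t(\alpha^i)}{V_t(\alpha^i)}=\frac{\lambda^i\cdot\pi^t}{(\pi^t)^{\alpha^i}}\qquad\text{for all }i .
\]
After dividing both by $b_{U_t}$, we may assume they are tests. Let $T_t=U_t\prod_{r\ne t}V_r$, and give group $t$ the profile $(\pi^t)^zT_t(z)$. Its $i$-th measure is $\prod_rV_r(\alpha^i)$, which does not depend on $t$.

To realize this profile in an instance, let $a_j$ be the vectors of result probabilities of $T_t$. Let $\Gamma_{yy'}$ be the probability that the classifier labels a class-$y$ member of group $t$ as $y'$. If $\eps$ is small enough, then $\Gamma$ is invertible and all the vectors $\Gamma^{-1}a_j$ are positive. They sum to the all-ones vector. Send a member of group $t$ with label $y'$ to bin $(t,j)$ with probability $(\Gamma^{-1}a_j)_{y'}$. A member of class $y$ then reaches this bin with probability $a_{jy}$. Labeling each bin by its class frequencies gives the required calibrated assignment.
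\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
(a) Our construction of $H$ used only stability. Let $H'\subset\R^{k+1}$ consist of the vectors of values that members of $H$ take at the corners. It is a convex cone and a multiplicative group. Its span is therefore a unital subalgebra of $\R^{k+1}$, and every such subalgebra consists of the vectors that are constant on the blocks of some partition. A convex cone has interior points in its span. So $H'$ is an open subgroup of the connected group of positive block-constant vectors, and hence equals that group.

The base rates of equivalent profiles thus have a block-constant ratio. Conversely, suppose that $(\pi_y/\pi'_y)_y$ is block-constant. Choose $F\sim G$ with this ratio at the corners, and multiply both by $(\pi')^z/b_G$. The resulting profiles are equivalent and have base rates $\pi$ and $\pi'$.

(b) Given such a sequence of points, multiplying the ratios gives parity of $F(\omega_{y'})/F(\omega_y)$. So $y$ and $y'$ share a block.

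For the converse, let $\cC_i$ be the jet algebras of the criteria. Let $X$ consist of the corners and all their defining points, and let $N$ be the highest order of derivative that they use. Say that $\cC_i$ \emph{ties} two points of $X$ if each of its members takes equal values at them. In that case criterion $i$ implies parity of the corresponding ratio. Let $X'$ be the set of points reachable from $\omega_y$ by a sequence of ties, and suppose $\omega_{y'}\notin X'$.

Consider the jet that has value $1$ on $X'$, value $0$ on $X\setminus X'$, and all derivatives of orders $1,\dots,N$ equal to zero. Each $\cC_i$ contains a function with this jet. To see this, choose $f\in\cC_i$ that separates every pair of points of $X$ not tied by $\cC_i$; a generic member does so. Then $f$ takes disjoint sets of values on $X'$ and $X\setminus X'$, and we can compose it with a Hermite interpolation polynomial.

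By Lemma \ref{lem:interp}, some $\log(F/G)$ has the same jet. Then $F$ and $G$ satisfy every criterion, while $F/G$ differs at $\omega_y$ and $\omega_{y'}$. So $y$ and $y'$ lie in different blocks.
\end{proof}

\section{The Approximate Trade-Off}

Here we prove Theorem \ref{thm:approx}. The idea is that $u^-$ and $u^+$ are slopes of chords of one convex function, and the log-odds $\theta$ of the base rate is the slope of a third chord.

\xhdr{Locating the base rate}
For a single group, let $K(z)=\log(F(z)/F(0))$. This function is convex, with $K(0)=0$ and $K(1)=\theta$. Calibration gives
\[
u^-=\frac{K(\beta)}{\beta},\qquad u^+=\frac{\theta-K(\alpha)}{1-\alpha}.
\]
By convexity, both $K(z)/z$ and $(\theta-K(z))/(1-z)$ are non-decreasing in $z$. In particular $u^-\le\theta\le u^+$. Put $\tau_\gamma=\gamma u^-+(1-\gamma)u^+$. If $\alpha\le\beta$, then $K(\alpha)\le\alpha u^-$ and $\theta-K(\beta)\ge(1-\beta)u^+$. These two inequalities say that $\tau_\beta\le\theta\le\tau_\alpha$. If $\alpha\ge\beta$, both are reversed.

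So $\theta$ always lies in the interval with endpoints $\tau_\alpha$ and $\tau_\beta$, which has length $|\alpha-\beta|(u^+-u^-)$. Corresponding endpoints for the two groups differ by at most $\eps$, and the inequality of the theorem follows.

\xhdr{Every point inside the interval occurs}
Let $\alpha\ne\beta$ and $u^-<u^+$, and let $\theta$ lie strictly between $\tau_\alpha$ and $\tau_\beta$. Since $K(z)=\theta z+\log T_F(z)$, we need a test $T$ with
\[
-\log T(\alpha)=(1-\alpha)(u^+-\theta),\qquad -\log T(\beta)=\beta(\theta-u^-).
\]
The right-hand sides are the values at $\alpha$ and $\beta$ of $r_1^*z+r_0^*(1-z)$, where
\[
r_1^*=\frac{(1-\alpha)(\theta-\tau_\beta)}{\beta-\alpha}>0,\qquad
r_0^*=\frac{\beta(\tau_\alpha-\theta)}{\beta-\alpha}>0 .
\]
For $r=(r_0,r_1)$ near $r^*$, let $T$ be the product of two tests, one for each class $y$. The test for $y$ flags that class with probability $1-e^{-r_y}$ and the other class with probability $\eta$. Let $\Psi_\eta(r)=(-\log T(\alpha),-\log T(\beta))$.

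As $\eta\to0$, we have $-\log T(z)\to r_1z+r_0(1-z)$ for $0<z<1$. So $\Psi_\eta$ converges to an invertible linear map $\Psi$, uniformly on a small closed disc around $r^*$. For small $\eta$, the map $r\mapsto r^*+r-\Psi^{-1}\Psi_\eta(r)$ sends the disc into itself. By Brouwer's theorem it has a fixed point, at which $\Psi_\eta(r)=\Psi(r^*)$. This is the test we need. Choosing one value of $\theta$ for each group finishes the proof.

A common screening adds the same function to $K$ in both groups. So the differences between the groups in $u^-$ and $u^+$ are left exactly unchanged, and approximate parity survives along with exact parity.

\section{The Original Balance Conditions under Further Evidence}\label{sec:original}

Theorem \ref{thm:measure} shows that conditions such as (C) are not always preserved. One might still hope to design a particular score for which they are. This cannot be done, even for one class at a time. In this section $k=1$, the base rates lie in $(0,1)$, and we allow the scores $0$ and $1$.

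\begin{theorem}\label{thm:original}
Let $\varphi:[0,1]\to\R$ be non-decreasing, and not constant on $(0,1)$. Suppose a score is calibrated in two groups, and that after every two-result test the average of $\varphi(s)$ over the positive class is the same in both. Then the positive class has the same score distribution in both groups. In particular, either some people receive the score $0$, or the base rates are equal.
\end{theorem}

Taking $\varphi(s)=s$ gives condition (C). Taking a step function gives equal false negative rates for a decision-maker who applies a threshold to her updated belief. The symmetric statement holds for the negative class.

\begin{proof}
Let $\delta$ be the difference between the two score distributions of the positive class. Let $g(c)$ be the difference between the two averages of $\varphi$ after all log-odds are shifted by $c$. This is a bounded function of $c$.

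For any $c>0>c'$ there is a two-result test with log-likelihood ratios $c$ and $c'$. Its result probabilities $p,p'>0$ for the positive class are determined by $p+p'=1$ and $p(1-e^{-c})+p'(1-e^{-c'})=0$. By hypothesis, $pg(c)+p'g(c')=0$. Hence
\[
\frac{g(c)}{1-e^{-c}}=\frac{g(c')}{1-e^{-c'}}\qquad\text{for all }c>0>c'.
\]
Letting $c'\to-\infty$ shows that the common value is zero. So $g(c)=0$ for all $c\ne0$.

Let $s_i$ be the scores in $(0,1)$ that occur, and let $x_i$ be their log-odds. As a function of the log-odds, $\varphi$ has a distributional derivative $\mu$ that is a finite, non-zero, positive measure. Differentiating $g$ and taking Fourier transforms gives
\[
\hat\mu(t)\sum_i\delta(s_i)e^{\mathrm{i}tx_i}=0\qquad\text{for all }t .
\]
Since $\hat\mu$ does not vanish near $0$, the exponential sum vanishes on an interval, and so every $\delta(s_i)$ is zero. Calibration gives $\delta(0)=0$, and then $\delta(1)=0$ because $\delta$ has total mass zero.

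Finally, let $\rho_t$ be the base rate of group $t$, and let $\nu_t(s)$ be the fraction of that group with score $s$. We have shown that $s\nu_1(s)/\rho_1=s\nu_2(s)/\rho_2$ for all $s$. If nobody has score $0$, dividing by $s$ and summing gives $\rho_1=\rho_2$.
\end{proof}

\section{Conclusion}

We asked what it can mean for a calibrated score to serve two groups equally well, if the answer is to remain valid under pooling and common evidence. For a single measure of accuracy, the answer is a weighted balance condition on a power of the odds. For stable criteria with several numbers, it is given by a jet algebra. In both settings we found every conflict, and for two classes a list of conditions either forces equal base rates or restricts them not at all.

These results have limits. We assumed exact calibration, and our constructions of fair assignments use group membership. We also assumed that the new evidence is independent of the score given the class. Some assumption of this kind is needed: if a test may be given only to people with a particular score, then none of the measures in Theorem \ref{thm:measure} is preserved, since that score may occur in only one group. Nor do the theorems say which exponent a policy-maker should choose, or that parity is worth the accuracy it costs.

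Several questions remain. One is whether a measure that nearly satisfies (M3) and (M4) must be close to one of the measures found here. Another is to extend the classification to uncalibrated scores, so that calibration itself becomes one of the conditions to be derived. A third is to find which of these conditions can be met in a given instance when the features do not reveal the group.

\begin{thebibliography}{99}
\bibitem{bi} D. Bordoli and R. Iijima. Convex cost of information via statistical divergence. Preprint, 2025.
\bibitem{ch} A. Chouldechova. Fair prediction with disparate impact: A study of bias in recidivism prediction instruments. \emph{Big Data} 5, 2017.
\bibitem{di} C. Dwork and C. Ilvento. Fairness under composition. \emph{ITCS}, 2019.
\bibitem{eg} H. Elzayn and J. Goldin. An accounting identity for algorithmic fairness. arXiv:2601.20217, 2026.
\bibitem{ffht} M. U. Farooq, T. Fritz, E. Haapasalo and M. Tomamichel. Matrix majorization in large samples. \emph{IEEE Transactions on Information Theory} 70, 2024.
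\bibitem{fritz} T. Fritz. Abstract Vergleichsstellens\"atze for preordered semifields and semirings I. \emph{SIAM Journal on Applied Algebra and Geometry} 7, 2023.
\bibitem{gms} T. Gillis, B. McLaughlin and J. Spiess. On the fairness of machine-assisted human decisions. \emph{FAccT}, 2022.
\bibitem{gorin} E. A. Gorin. Subalgebras of finite codimension. \emph{Mathematical Notes} 6, 1969.
\bibitem{fact} J. S. Kim, J. Chen and A. Talwalkar. FACT: A diagnostic for group fairness trade-offs. \emph{ICML}, 2020.
\bibitem{kmr} J. Kleinberg, S. Mullainathan and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. \emph{ITCS}, 2017. arXiv:1609.05807.
\bibitem{rv} C. Lazar Reich and S. Vijaykumar. A possibility in algorithmic fairness: Can calibration and equal error rates be reconciled? \emph{FORC}, 2021.
\bibitem{mattner} L. Mattner. What are cumulants? \emph{Documenta Mathematica} 4, 1999.
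\bibitem{mpst} X. Mu, L. Pomatto, P. Strack and O. Tamuz. From Blackwell dominance in large samples to R\'enyi divergences and back again. \emph{Econometrica} 89, 2021.
\bibitem{nagumo} M. Nagumo. \"Uber eine Klasse der Mittelwerte. \emph{Japanese Journal of Mathematics} 7, 1930.
\bibitem{pleiss} G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg and K. Q. Weinberger. On fairness and calibration. \emph{NeurIPS}, 2017.
\bibitem{pst} L. Pomatto, P. Strack and O. Tamuz. The cost of information: The case of constant marginal costs. \emph{American Economic Review} 113, 2023.
\bibitem{ss} R. E. Schapire and Y. Singer. Improved boosting algorithms using confidence-rated predictions. \emph{Machine Learning} 37, 1999.
\bibitem{smola} D. M. Smola and A. Smola. The Pok\'emon theorem: Fairness criteria can't catch 'em all. arXiv:2605.09221, 2026.
\bibitem{torg} E. Torgersen. \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.
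\end{thebibliography}

\end{document}
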